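# Rounding Soft Generators: Sharp Energy-Distance Transfer for Mixed-Type Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous generator fitted to responses with $d_c$ continuous and $d_b$ binary coordinates must be rounded before it produces valid samples. We ask how much of its accuracy can be kept, and by which rounding rule, for the bounded energy distances of mixed engression with augmentation weight $0\le\omega\le1/2$. The existing guarantee concerns thresholding and loses a square root. We show that independent Bernoulli rounding loses only a multiplicative factor, without moment assumptions. The worst-case factor is of order

$$
\kappa=\Big\{(1-\omega)\Big(\frac2{d_c}+\frac2{d_b}\Big)+\frac{13\,\omega}{27}\Big\}^{-1},
$$

and is asymptotic to $\kappa$ as $\kappa\to\infty$. No rule that acts on one sample at a time improves this order, and for $\omega=0$ none improves the leading constant. Uniform transfer therefore needs augmentation only when both response blocks grow. For fixed $\omega>0$, Bernoulli rounding doubles the exponents in the original convergence guarantees for the final sampler, without refitting. In contrast, no deterministic rule avoids the square root uniformly in the dimensions. For thresholding without augmentation, we determine the sharp transfer rate in all fixed dimensions. It is linear exactly when $d_c\le3$.

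## 1 Introduction

Generative methods for distributional regression represent a conditional distribution by a map from covariates and noise to responses. When some responses are binary, it is convenient to let the corresponding outputs range over $[0,1]$ during fitting and to round them afterward. The fitted distribution then differs from the distribution that is sampled. A guarantee for the first is useful only to the extent that it transfers to the second.

Several approaches connect continuous generators with discrete outputs. Engression (Shen and Meinshausen, 2025) fits a generator with the energy score (Gneiting and Raftery, 2007), and its error has been analyzed by Chai et al. (2026), Huang et al. (2026), and Chen et al. (2026). Generalized engression (Shen et al., 2026) avoids relaxation by placing a discrete link inside a stochastically smoothed loss. Shen and Shen (2026) bound the error of randomized softmax decoding for flow and diffusion models, under a discrepancy that combines categorical and Wasserstein errors. Mean-preserving randomized rounding is classical (Raghavan and Thompson, 1987), and on the real line it is nonexpansive in the Cramér distance (Rowland et al., 2018). Its multivariate counterpart in Wiltzer et al. (2024) is a kernel-distance projection, which optimizes over the whole distribution and does not act sample by sample.

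The closest work is mixed engression (Hwang, Tan, and Zhu, 2026; hereafter HTZ). Its authors observe that excess continuous variation can hide missing binary variation when both response dimensions grow. This is related to the tendency of radial kernel distances to detect mainly means and total variances in high dimensions (Chakraborty and Zhang, 2021; Yan and Zhang, 2023). HTZ add a binary energy loss with weight $\omega>0$ and prove that a small augmented error $\varepsilon$ gives an error of order at most $\sqrt{\varepsilon/\omega}$ after thresholding. Their analysis holds the rounding rule fixed. It therefore does not show whether the square root and the need for augmentation come from the relaxation or from the choice of rule.

We separate these effects by optimizing over all rounding rules. The square root comes from deterministic rounding, and it disappears when the threshold $1/2$ is replaced by independent uniform thresholds. A factor of order $\min\{d_c,d_b,1/\omega\}$ comes from the relaxation. No rule avoids this factor, even one that also changes the continuous coordinates. Without augmentation, the optimal Lipschitz constant for the square root of the energy distance is

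$$
\sqrt{\frac{d_cd_b}{2(d_c+d_b)}}+O(1),
$$

uniformly in both dimensions. In particular, one continuous response with arbitrary tails can be combined with any number of binary responses at a bounded rounding cost.

We also give sharp bounds for thresholding itself. With a fixed positive weight, its worst-case error is of order $\min\{\sqrt\varepsilon,d_b\varepsilon\}$. Without augmentation and in fixed dimensions, the exponent falls from $1$ to $2/3$ as $d_c$ increases from $3$ to $7$, with logarithmic corrections at $d_c=4$ and $d_c=6$. All proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal L(Z)$ for the distribution of $Z$, and $\delta_z$ for a point mass. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means that both directions hold. Unless stated otherwise, these constants do not depend on the dimensions, the weight, or the distributions. Throughout, $d_c,d_b\ge1$, $\omega\in[0,1/2]$, and $1/0=\infty$.

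## 2 Preliminaries

This section recalls the distances of HTZ and defines the quantities used to compare rounding rules.

### 2.1 Mixed-Response Energy Distances

Let $\mathcal Z=\mathbb R^{d_c}\times[0,1]^{d_b}$ and $\mathcal Y=\mathbb R^{d_c}\times\{0,1\}^{d_b}$. A *soft distribution* $Q$ is any probability measure on $\mathcal Z$, and a *target* $P$ is any probability measure on $\mathcal Y$.

**Definition 1 (Energy distances).** With $\nu=Q-P$, define

$$
\begin{aligned}
\mathrm{ED}_F(Q,P)&=\iint\frac{d\nu(y,z)\,d\nu(y',z')}{1+\|y-y'\|^2/d_c+\|z-z'\|^2/d_b},\\
\mathrm{ED}_B(Q,P)&=\iint\frac{d\nu(y,z)\,d\nu(y',z')}{1+\|z-z'\|^2/d_b},
\end{aligned}
$$

and $\mathrm{ED}_\Phi=(1-\omega)\mathrm{ED}_F+\omega\,\mathrm{ED}_B$.

These are the full-response, binary, and augmented energy distances of HTZ, written in kernel form (Sejdinovic et al., 2013). For a soft generator $g$ with conditional distribution $P_{g\mid X}$, let $\mathcal E_\Phi(g)=\mathbb E_X\mathrm{ED}_\Phi(P_{g\mid X},P_{Y\mid X})$, and define $\mathcal E_F$ and $\mathcal E_B$ in the same way.

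### 2.2 Rounding Rules and Transfer

**Definition 2 (Rounding rule).** A rounding rule is a Markov kernel $\mathcal K$ from $\mathcal Z$ to $\mathcal Y$. It is deterministic if it is given by a measurable map. The distribution of its output on an input drawn from $Q$ is denoted by $\mathcal KQ$.

A rule may couple the coordinates and alter the continuous block, but it may not depend on $P$ or $Q$. We focus on two rules that leave the continuous block unchanged. *Thresholding*, $\mathcal T$, replaces $z_i$ by $\mathbf 1\{z_i\ge1/2\}$. *Bernoulli rounding*, $\mathcal R$, replaces $z_i$ by $\mathbf 1\{z_i\ge U_i\}$, where the $U_i$ are independent and uniform on $(0,1)$ and are drawn anew for each sample.

**Definition 3 (Transfer constant and modulus).** The transfer constant $\Lambda(\mathcal K)\in[0,\infty]$ is the smallest $\Lambda$ such that

$$
\mathrm{ED}_F(\mathcal KQ,P)\le\Lambda\,\mathrm{ED}_\Phi(Q,P)
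$$

for all soft distributions and targets. It is infinite if no finite $\Lambda$ works. The transfer modulus is

$$
M_{\mathcal K}(\varepsilon)=\sup\{\mathrm{ED}_F(\mathcal KQ,P):\mathrm{ED}_\Phi(Q,P)\le\varepsilon\}.
$$

Theorem 3.4 of HTZ states that $\mathcal E_F(\mathcal Tg)\le2\mathcal E_F(g)+\frac{25}4\mathcal E_B(g)^{1/2}$. In this terminology, it corresponds to $M_{\mathcal T}(\varepsilon)\lesssim\sqrt{\varepsilon/\omega}$ for $\varepsilon\le1$.

## 3 Bernoulli Rounding

We first establish linear transfer for Bernoulli rounding, then show that it is optimal, and finally apply it to fitted generators. The results are expressed through

$$
\kappa=\Big\{(1-\omega)\Big(\frac2{d_c}+\frac2{d_b}\Big)+\frac{13\,\omega}{27}\Big\}^{-1}.
$$

Note that $\kappa\ge1/4$ and $\kappa\asymp\min\{d_c,d_b,1/\omega\}$.

### 3.1 Linear Transfer

**Theorem 3.1 (Bernoulli transfer).** For every soft distribution $Q$ and target $P$,

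$$
\mathrm{ED}_F(\mathcal RQ,P)\le2\,\mathrm{ED}_F(Q,P)+26\,\mathrm{ED}_B(Q,P)\tag{1}
$$

and

$$
\mathrm{ED}_F(\mathcal RQ,P)^{1/2}\le\{\kappa\,\mathrm{ED}_\Phi(Q,P)\}^{1/2}+33\,\mathrm{ED}_F(Q,P)^{1/2}.\tag{2}
$$

In particular, $\Lambda(\mathcal R)^{1/2}\le\kappa^{1/2}+47$.

Inequality (1) removes the square root from the bound of HTZ. Inequality (2) also covers $\omega=0$, and shows that the full-response distance alone gives uniform transfer when either block has bounded dimension.

The proof studies the average of $z_i(1-z_i)$ over the binary coordinates. This quadratic function vanishes on $\mathcal Y$ and equals the normalized variance added by Bernoulli rounding. Its radial part can be detected by the Cauchy kernel at a dimension-free cost. Its traceless part has squared Frobenius norm $d_cd_b/(d_c+d_b)$ in normalized coordinates, which accounts for the dimensions in $\kappa$.

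The following example shows that the choice of kernel matters for this conclusion.

**Example 1 (A Gaussian kernel with one continuous response).** Replace $1/(1+t)$ by $e^{-t}$ in the definition of $\mathrm{ED}_F$. Take $d_c=1$ and

$$
P=\delta_0\otimes\mathrm{Unif}\{0,1\}^{d_b},\qquad
Q=\{e^{-1/4}\delta_0+(1-e^{-1/4})N(0,d_b)\}\otimes\delta_{(1/2,\ldots,1/2)}.
$$

As $d_b\to\infty$, the kernel expectations under $P\otimes P$, $P\otimes Q$, and $Q\otimes Q$ all tend to $e^{-1/2}$, so the distance before rounding vanishes. After Bernoulli rounding it tends to $e^{-1/2}(1-e^{-1/4})^2>0$. Theorem 3.1 excludes this behavior for the Cauchy kernel.

### 3.2 Optimality among Rounding Rules

**Theorem 3.2 (Optimal transfer).**

(a) Every rounding rule satisfies $\Lambda(\mathcal K)\ge\kappa/96$ and $M_{\mathcal K}(\varepsilon)\gtrsim\min\{1,\kappa\varepsilon\}$ for all $\varepsilon>0$. Consequently,

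$$
\inf_{\mathcal K}M_{\mathcal K}(\varepsilon)\asymp M_{\mathcal R}(\varepsilon)\asymp\min\{1,\kappa\varepsilon\}.
$$

(b) If $\omega=0$, so that $\kappa=d_cd_b/\{2(d_c+d_b)\}$, then

$$
\kappa^{1/2}-4\le\inf_{\mathcal K}\Lambda(\mathcal K)^{1/2}\le\Lambda(\mathcal R)^{1/2}\le\kappa^{1/2}+33.
$$

(c) Along any sequence of parameters $(d_c,d_b,\omega)$ with $\kappa\to\infty$, we have $\Lambda(\mathcal R)/\kappa\to1$.

Part (a) characterizes when augmentation is needed. Along a sequence of problems, some choice of rules converts every vanishing augmented error into a vanishing final error if and only if $\min\{d_c,d_b,1/\omega\}$ stays bounded. A weight below $1/\min\{d_c,d_b\}$ improves worst-case transfer by at most a constant factor. Part (c) shows that the coefficients $2$, $2$, and $13/27$ are exact for Bernoulli rounding.

### 3.3 Consequences for the Finite-Sample Estimator

Applying Theorem 3.1 at each covariate value and integrating gives the following result.

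**Corollary 3.3 (Preservation of rates).** Every soft generator $\hat g$, possibly data dependent, satisfies

$$
\mathcal E_F(\mathcal R\hat g)\lesssim\min\{d_c,d_b,1/\omega\}\,\mathcal E_\Phi(\hat g).
$$

If this minimum is bounded and $\mathcal E_\Phi(\hat g_n)=O_p(\varrho_n)$, then $\mathcal E_F(\mathcal R\hat g_n)=O_p(\varrho_n)$.

For fixed $\omega>0$, HTZ prove bounds $\mathcal E_\Phi(\hat g_n)=O_p(\varrho_n)$ for sparse ReLU estimators under compositional smoothness, a threshold-margin condition, and Gaussian or Student-$t$ structural noise. They deduce the rate $\varrho_n^{1/2}$ after thresholding. Under the same assumptions, the same fitted network has the rate $\varrho_n$ after Bernoulli rounding. For example, their high-dimensional result has $\varrho_n=n^{-2\zeta}$, and the guarantee for the final sampler improves from $n^{-\zeta}$ to $n^{-2\zeta}$.

## 4 Deterministic Rounding

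This section determines what is lost by rounding without randomness. We treat general weights first and then examine the unaugmented loss in fixed dimensions.

### 4.1 Necessity of the Square Root

**Theorem 4.1 (Deterministic transfer).** Let $0<\varepsilon\le1$.

(a) Thresholding satisfies $M_{\mathcal T}(\varepsilon)\lesssim\min\{\sqrt{\kappa\varepsilon},\,d_b\varepsilon/\omega\}$.

(b) If $\kappa/d_b^2\le\varepsilon\le1/\kappa$, then $M_{\mathcal T}(\varepsilon)\asymp\sqrt{\kappa\varepsilon}$.

(c) Every deterministic rule satisfies $M_{\mathcal K}(\varepsilon)\gtrsim\min\{\sqrt\varepsilon,\,d_b\varepsilon\}$.

For fixed $\omega>0$, thresholding is therefore optimal among deterministic rules, with modulus $\min\{\sqrt\varepsilon,d_b\varepsilon\}$, up to constants depending only on $\omega$. The exponent $1/2$ of HTZ cannot be improved uniformly in $d_b$, and linear transfer sets in at errors of order $d_b^{-2}$.

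### 4.2 Thresholding without Augmentation

For $0<t\le1$, define

$$
\psi_{d_c}(t)=\begin{cases}
t,&d_c\le3,\\
t\log(e/t),&d_c=4,\\
t^{4/5},&d_c=5,\\
\{t/\log(e/t)\}^{2/3},&d_c=6,\\
t^{2/3},&d_c\ge7,
\end{cases}
$$

and set $\psi_{d_c}(t)=1$ for $t>1$.

**Theorem 4.2 (Critical continuous dimensions).** If $\omega=0$ and $0<\varepsilon\le1/d_b$, then

$$
\psi_{d_c}\big(\min\{d_c,d_b\}\,\varepsilon\big)\lesssim M_{\mathcal T}(\varepsilon)\lesssim\psi_{d_c}(d_b\varepsilon).
$$

In particular, for $\omega=0$, the constant $\Lambda(\mathcal T)$ is finite if and only if $d_c\le3$.

The bounds match with absolute constants when $d_b\le d_c$, and they give the exact order in $\varepsilon$ for all fixed dimensions. Thus one binary and four continuous responses already give thresholding an infinite transfer constant, while that of Bernoulli rounding is bounded. The extremal examples have widely dispersed continuous responses. At large separations, the second derivative of $1/(1+t)$ detects missing binary variance, whereas its more slowly decaying first derivative detects the bias introduced by thresholding.

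## 5 Discussion

The loss and the rounding rule address different parts of the transfer problem. Augmentation controls a factor that grows with the smaller response dimension and that no rounding rule can remove. Randomization removes a square root that no deterministic rule can avoid uniformly in the dimensions. Since Bernoulli rounding changes only the sampling step, it can be applied to any soft generator that has already been fitted.

Our lower bounds describe what can be inferred from the soft error in the worst case. They are not lower bounds on the risk of a particular estimator, and thresholding may do better on particular fitted distributions. The additive constants have not been optimized, so the leading constant is informative only for large $\kappa$. For $\omega>0$, we identify this constant for Bernoulli rounding but prove optimality over all rules only up to an absolute factor.

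## Appendix A. Proofs of the Upper Bounds

### A.1 Kernel Expansion

Write $a=d_c$, $b=d_b$, and $\theta=ab/(a+b)$. Represent $(y,z)\in\mathcal Z$ by $v=(x,u)$, where $x=y/\sqrt a$ and $u_i=(z_i-1/2)/\sqrt b$. Define

$$
h_i=z_i(1-z_i),\qquad h=\frac1b\sum_ih_i=\frac14-\|u\|^2,\qquad k(r)=\frac1{1+\|r\|^2}.
$$

We call $h$ the *softness*. It lies in $[0,1/4]$ and vanishes on $\mathcal Y$. For a finite signed measure $\mu$, define the Hilbertian seminorms

$$
\|\mu\|_F^2=\iint k(v-v')\,d\mu\,d\mu,\quad
\|\mu\|_B^2=\iint k(u-u')\,d\mu\,d\mu,\quad
|\mu|_t^2=\iint e^{-t\|x-x'\|^2}d\mu\,d\mu .
$$

We use the Gaussian mixture $k(r)=\int_0^\infty e^{-t}e^{-t\|r\|^2}dt$ (Schoenberg, 1938) and the power-series expansion of the Gaussian kernel (see Steinwart et al., 2006). Since

$$
1+\|u-u'\|^2=\tfrac32-h-h'-2u\cdot u',\tag{3}
$$

expanding $e^{2tu\cdot u'}$ gives

$$
\|\mu\|_F^2=\sum_{n\ge0}\frac{2^n}{n!}\int_0^\infty t^ne^{-3t/2}\sum_{i_1,\ldots,i_n}\big|u_{i_1}\cdots u_{i_n}e^{th}\mu\big|_t^2\,dt.\tag{4}
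$$

The interchanges are justified by $h+h'+2|u\cdot u'|\le1/2$. Every term in (4) is nonnegative. The same formula holds for $\|\mu\|_B^2$, with $|\cdot|_t$ replaced by the absolute value of the total mass.

Fix $Q$ and $P$, and put $\nu=Q-P$. For independent $v,v'\sim Q$, let $D=\|x-x'\|^2$ and $\sigma=b^{-1}\sum_ih_ih_i'$, and define

$$
S=\mathbb E[hh'k(v-v')^3],\qquad
\bar S=\mathbb E\frac{hh'}{(1+D)^3},\qquad
A_\gamma=\mathbb E\frac{\sigma}{(1+D)^\gamma}.
$$

Then

$$
\bar S\le8S,\qquad\bar S\le A_3\le A_2.\tag{5}
$$

The first inequality uses $\|u-u'\|\le1$. The bound $\bar S\le A_3$ is convexity of the squared seminorm of the positive definite kernel $(1+D)^{-3}$, applied to $hQ=b^{-1}\sum_ih_iQ$.

### A.2 Control of Softness

**Lemma A.1 (Binary distance).** Let $\pi$ be a signed measure of total mass one on $\{0,1\}^b$, let $Q^b$ be the binary marginal of $Q$, and put $k_b=k(u-u')$. Then

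$$
\begin{aligned}
\|Q^b-\pi\|_B^2={}&\mathbb E\frac{\frac23hh'k_b^2}{1+\frac23hh'k_b}+\frac8{27}\Big(\mathbb E\frac h{1-2h/3}\Big)^2\\
&+\frac23\sum_{n\ge1}\Big(\frac43\Big)^n\Big\|\mathbb E\frac{u^{\otimes n}}{(1-2h/3)^{n+1}}-\int u^{\otimes n}d\pi\Big\|^2.
\end{aligned}\tag{6}
$$

Moreover, $\|\nu\|_B^2\ge\frac{26}{27}S$ and $\|\nu\|_B^2\ge\frac{25}{54}(\mathbb Eh)^2$.

*Proof.* Put $m_n(t)=\mathbb E[e^{th}u^{\otimes n}]-\int u^{\otimes n}d\pi$. Let $T_n$ have the gamma distribution with shape $n+1$ and rate $3/2$, so that $\mathbb Ee^{\lambda T_n}=(1-2\lambda/3)^{-n-1}$. The binary version of (4) reads

$$
\|Q^b-\pi\|_B^2=\frac23\sum_{n\ge0}(4/3)^n\,\mathbb E\|m_n(T_n)\|^2.
$$

Split each second moment into its squared mean and its variance. The squared means give the second and third terms of (6). The variances do not involve $\pi$, and their weighted sum is

$$
\mathbb E\sum_{n\ge0}(2u\cdot u')^n\Big\{\big(\tfrac32-h-h'\big)^{-n-1}-\big(\tfrac32-h-h'+\tfrac23hh'\big)^{-n-1}\Big\}.
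$$

By (3), this equals $\mathbb E[k_b-(k_b^{-1}+\frac23hh')^{-1}]$, which is the first term of (6).

The first two terms of (6) sum to at least

$$
\mathbb E\Big[hh'\Big\{\tfrac23k_b^2-\tfrac49hh'+\tfrac8{27}+\tfrac{16}{81}(h+h')\Big\}\Big]
\ge\mathbb E\Big[hh'\Big\{\tfrac23k_b^2+\tfrac8{27}\Big\}\Big],
$$

because $h+h'\ge8hh'$. Take $\pi=P^b$ and use $\max\{1/2,k(v-v')\}\le k_b\le1$. ∎

**Lemma A.2 (Full-response distance).** We have

$$
\sqrt{2S}\le\big(\sqrt{\theta/2}+14\big)\|\nu\|_F
\qquad\text{and}\qquad
A_3\le2b\|\nu\|_F^2 .
$$

*Proof.* Let $\beta=b/(a+b)$. For $r=(r^c,r^b)\in\mathbb R^{a+b}$, put $H(r)=\|r^b\|^2-\beta\|r\|^2=r^\top Nr$ with $N$ diagonal. Then $\operatorname{tr}N=0$, $\operatorname{tr}N^2=\theta$, and $|H(r)|\le\|r\|^2$. For $r=v-v_0$,

$$
h(v)=h(v_0)-2u_0\cdot r^b-\beta\|r\|^2-H(r).\tag{7}
$$

Let $t\sim\mathrm{Exp}(1)$ and $G\sim N(0,I_{a+b})$ be independent, and set $\xi=\sqrt{2t}\,G$. Then $\mathbb E[t^ne^{\mathrm i\xi\cdot r}]=n!\,k(r)^{n+1}$. In particular, $\|\nu\|_F^2=\mathbb E|\hat\nu(\xi)|^2$ for $\hat\nu(\xi)=\int e^{\mathrm i\xi\cdot v}d\nu$. Differentiation in $r$ gives

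$$
\mathbb E[\mathrm it\xi e^{\mathrm i\xi\cdot r}]=-4rk^3,\qquad
\mathbb E[H(\xi)e^{\mathrm i\xi\cdot r}]=-8H(r)k^3 .
$$

Together with (7) and $\|r\|^2k^3=k^2-k^3$, these identities show that

$$
2h(v)k(v-v_0)^3=\sum_{l=1}^4\mathbb E\big[\lambda_l(v_0)e^{\mathrm i\xi\cdot(v-v_0)}\big],
$$

where

$$
\lambda_1=\{h(v_0)+\beta\}t^2,\quad\lambda_2=-2\beta t,\quad\lambda_3=\mathrm it\,u_0\cdot\xi^b,\quad\lambda_4=H(\xi)/4 .
$$

Integrate against $d\nu(v)\,h(v_0)\,dQ(v_0)$. The left side becomes $2S$, since $h=0$ under $P$. With $W_l=\int\lambda_l(v_0)e^{-\mathrm i\xi\cdot v_0}h(v_0)\,dQ(v_0)$, the Cauchy–Schwarz inequality gives

$$
2S\le\|\nu\|_F\sum_{l=1}^4(\mathbb E|W_l|^2)^{1/2}.\tag{8}
$$

Expanding the squares gives $\mathbb E|W_l|^2=\mathbb E[hh'C_l]$, where, with $r=v-v'$ and $k=k(r)$,

$$
\begin{aligned}
C_1&=24(h+\beta)(h'+\beta)k^5\le38k^3,\\
C_2&=8\beta^2k^3\le8k^3,\\
C_3&=12(u\cdot u')k^4-96(u\cdot r^b)(u'\cdot r^b)k^5\le27k^3,\\
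C_4&=\theta k^3-12\|Nr\|^2k^4+24H(r)^2k^5\le(\theta+24)k^3 .
\end{aligned}
$$

For $C_3$ we differentiated $2k^3$ twice and used $\|u\|,\|u'\|\le1/2$ and $\|r^b\|\le1$. For $C_4$ we used the Gaussian identity

$$
\mathbb E[H(G)^2e^{\mathrm iG\cdot w}]=e^{-\|w\|^2/2}\,\mathbb E[H(G+\mathrm iw)^2]
=e^{-\|w\|^2/2}\{2\theta-4\|Nw\|^2+H(w)^2\}
$$

at $w=-\sqrt{2t}\,r$, and then integrated over $t$. Substitution in (8) yields

$$
2\sqrt S\le\big(\sqrt\theta+\sqrt{24}+\sqrt{38}+\sqrt8+\sqrt{27}\big)\|\nu\|_F .
$$

The four numerical terms sum to less than $14\sqrt2$, which proves the first claim.

For the second claim, put $\nu_t=e^{th}\nu$ and $\mu_{i,t}=h_ie^{th}Q$. Keep in (4) only the term $n=0$ and the terms with $n=2$ and $i_1=i_2$. Since $u_i^2=(1/4-h_i)/b$,

$$
\|\nu\|_F^2\ge\frac1b\sum_i\int_0^\infty e^{-3t/2}\Big\{|\nu_t|_t^2+\frac{2t^2}b\big|\tfrac14\nu_t-\mu_{i,t}\big|_t^2\Big\}dt .
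$$

By the triangle and Cauchy–Schwarz inequalities, the expression in braces is at least

$$
\frac{|\mu_{i,t}|_t^2}{1/16+b/(2t^2)}\ge\frac{2t^2e^{-t/2}}b\,\mathbb E[h_ih_i'e^{-tD}].
$$

Here we used $1+t^2/8\le e^{t/2}$ and $e^{th}\ge1$. Integrating gives

$$
\|\nu\|_F^2\ge\frac4b\,\mathbb E[\sigma(2+D)^{-3}]\ge\frac{A_3}{2b}.\qquad∎
$$

### A.3 Displacement Caused by Rounding

**Lemma A.3 (Rounding displacement).** We have

$$
\|\mathcal RQ-Q\|_F^2\le\min\{6(\mathbb Eh)^2,\ 2S+154A_3/b\},\qquad
\|\mathcal TQ-Q\|_F^2\le40A_2 .
$$

*Proof.* Condition on $v,v'$, and let $Z,Z'$ be independent Bernoulli roundings of $z,z'$. With $\tau=t/b$ and $g(z,z')=e^{-\tau\|z-z'\|^2}$, set

$$
\Gamma_t=\mathbb E[g(Z,Z')-g(Z,z')-g(z,Z')+g(z,z')].
$$

Then $\|\mathcal RQ-Q\|_F^2=\mathbb E\int_0^\infty e^{-t(1+D)}\Gamma_t\,dt$.

Let $\delta=Z-z$, and let $\phi$ be the characteristic function of $\delta/\sqrt b$. Because $\delta$ is centered, $|\phi(\xi)-1|\le\sum_ih_i\xi_i^2/(2b)$. For $\xi\sim N(0,2tI_b)$ we have $\mathbb E\xi_i^2\xi_j^2\le12t^2$, so

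$$
\Gamma_t=\mathbb E\big[e^{\mathrm i\xi\cdot(u-u')}\{\phi(\xi)-1\}\overline{\{\phi'(\xi)-1\}}\big]\le3t^2hh',\tag{9}
$$

where primes refer to the second sample. Integration gives the bound $6(\mathbb Eh)^2$.

We now refine (9) for $\tau\le1$. Since $Z_i^2=Z_i$,

$$
g(Z,z')=g(z,z')\prod_i\ell_i,\qquad
g(Z,Z')=g(z,z')\prod_i\ell_i\ell_i'e^{2\tau\delta_i\delta_i'},
$$

where $\ell_i=\exp\{-\tau h_i-\tau(1-2z_i')\delta_i\}$ and $\ell_i'$ is defined symmetrically. Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give $e^{-\tau h_i}\le\mathbb E\ell_i\le1$. Thus $\alpha=\prod_i\mathbb E\ell_i$ satisfies $0\le1-\alpha\le th$, and likewise for $\alpha'$.

Let $\tilde{\mathbb E}$ denote expectation after tilting the laws of $\delta_i$ and $\delta_i'$ by $\ell_i$ and $\ell_i'$. The variables remain independent, and each log-odds changes by at most $\tau$. Hence

$$
|\tilde{\mathbb E}\delta_i|\le(e^\tau-1)h_i\le2\tau h_i,\qquad\tilde{\mathbb E}\delta_i^2\le eh_i .
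$$

Using $e^y\le1+y+2y^2$ for $|y|\le2$, we obtain

$$
q_i:=\tilde{\mathbb E}e^{2\tau\delta_i\delta_i'}\le1+(8+8e^2)\tau^2h_ih_i'\le1+68\tau^2h_ih_i' .
$$

Put $q=\prod_iq_i$. Since $0\le\mathbb Eg(Z,Z')\le1$ and $1-1/q\le\log q$,

$$
\Gamma_t=g(z,z')(1-\alpha)(1-\alpha')+(1-1/q)\,\mathbb Eg(Z,Z')
\le t^2hh'g(z,z')+68t^2\sigma/b .
$$

For $t>b$, (9) gives $\Gamma_t\le3t^3hh'/b$. Integrating both bounds and using (5),

$$
\|\mathcal RQ-Q\|_F^2\le2S+136A_3/b+18\bar S/b\le2S+154A_3/b .
$$

For thresholding, let $\Delta=\mathcal Tv-v$ in normalized coordinates. Its continuous block is zero, and its binary coordinates satisfy $|\Delta_i|\le2h_i/\sqrt b$. With $r=v+s\Delta-v'-s'\Delta'$, the fundamental theorem of calculus gives

$$
\|\mathcal TQ-Q\|_F^2=\mathbb E\int_0^1\!\!\int_0^1\big\{2k(r)^2\Delta\cdot\Delta'-8k(r)^3(r\cdot\Delta)(r\cdot\Delta')\big\}\,ds\,ds' .
$$

Each binary coordinate of $r$ has absolute value at most $b^{-1/2}$. Therefore $|r\cdot\Delta|\le2h$ and $|r\cdot\Delta'|\le2h'$. Also $|\Delta\cdot\Delta'|\le4\sigma$ and $k(r)\le(1+D)^{-1}$. The display is thus at most $8A_2+32\bar S\le40A_2$. ∎

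### A.4 Proof of Theorem 3.1

Lemmas A.1 and A.3 give $\|\mathcal RQ-Q\|_F^2\le6\cdot\frac{54}{25}\|\nu\|_B^2\le13\|\nu\|_B^2$. The triangle inequality then gives (1).

Let $\eta=\max\{0,\sqrt{2S}-14\|\nu\|_F\}$. Lemmas A.2 and A.1 give $(2/\theta)\eta^2\le\|\nu\|_F^2$ and $\frac{13}{27}\eta^2\le\|\nu\|_B^2$. Averaging these with weights $1-\omega$ and $\omega$ yields

$$
\sqrt{2S}\le\{\kappa\,\mathrm{ED}_\Phi(Q,P)\}^{1/2}+14\|\nu\|_F.\tag{10}
$$

Lemmas A.2 and A.3 also give $\|\mathcal RQ-Q\|_F\le\sqrt{2S}+\sqrt{308}\,\|\nu\|_F$. Since $1+14+\sqrt{308}<33$, inequality (2) follows. The last assertion uses $\mathrm{ED}_F\le2\,\mathrm{ED}_\Phi$. ∎

### A.5 Upper Bounds in Theorems 4.1 and 4.2

Suppose $\mathrm{ED}_\Phi(Q,P)\le\varepsilon\le1$. By Lemma A.3,

$$
\mathrm{ED}_F(\mathcal TQ,P)\le4\varepsilon+80A_2.\tag{11}
$$

Since $\sigma\le\frac14\min\{h,h'\}\le\frac14\sqrt{hh'}$, inequalities (5) and (10) give $A_2\le\frac14\bar S^{1/2}\lesssim\sqrt{\kappa\varepsilon}$. Since $\sigma\le bhh'$, Lemma A.1 gives $A_2\lesssim b\varepsilon/\omega$. This proves Theorem 4.1(a).

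The function $\psi_a$ is nondecreasing, and it satisfies $\psi_a(2t)\lesssim\psi_a(t)$ and $t\lesssim\psi_a(t)$ on $(0,1]$. By (11) and Lemma A.2, the upper bound in Theorem 4.2 will follow from

$$
A_2\lesssim\psi_a(A_3).\tag{12}
$$

We may assume $A_3>0$, since otherwise $A_2=0$. For $a\ge7$, (12) is Hölder's inequality, because $\mathbb E\sigma\le1$.

Let $a\le6$ and $F(\rho)=\mathbb E[\sigma\mathbf 1\{D\le\rho^2\}]\le1$. We claim that

$$
F(R)\lesssim(R/\rho)^aF(\rho),\qquad R\ge\rho>0.\tag{13}
$$

Partition $\mathbb R^a$ into cubes of diameter $\rho$, and let $m_C$ be the mass that $h_iQ$ assigns to $\{x\in C\}$. Each cube is within distance $R$ of $O((R/\rho)^a)$ cubes. Since $2m_Cm_{C'}\le m_C^2+m_{C'}^2$, pairs at distance at most $R$ have product mass $\lesssim(R/\rho)^a\sum_Cm_C^2$. Pairs in a common cube are at distance at most $\rho$. Averaging over $i$ proves (13).

Because $F$ is nondecreasing, $A_\gamma\asymp\int_1^\infty\rho^{-2\gamma-1}F(\rho)\,d\rho$ for $\gamma=2,3$. By (13), $A_3\gtrsim F(R)R^{-a}\int_1^{2R}\rho^{a-7}d\rho$ for $R\ge1$. Hence

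$$
F(R)\lesssim A_3R^a\quad(a\le5),\qquad F(R)\lesssim A_3R^6/\log(2R)\quad(a=6).
$$

Insert these bounds into $A_2\lesssim\int_1^R\rho^{-5}F(\rho)\,d\rho+R^{-4}$. Take $R=\infty$ for $a\le3$, $R=A_3^{-1/a}$ for $a=4,5$, and $R^6=\log(e/A_3)/A_3$ for $a=6$. Each choice gives (12). ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Masked Pairs

**Lemma B.1 (Dilution).** If $\mathrm{ED}_\Phi(Q,P)\le\varepsilon_0$ with $\varepsilon_0>0$, then

$$
M_{\mathcal K}(\varepsilon)\ge\tfrac14\min\{1,\varepsilon/\varepsilon_0\}\,\mathrm{ED}_F(\mathcal KQ,P).
$$

*Proof.* Let $\alpha=\min\{1,\varepsilon/\varepsilon_0\}^{1/2}$ and $\tilde Q=\alpha Q+(1-\alpha)P$. Both $(\tilde Q,P)$ and $(P,P)$ are admissible in $M_{\mathcal K}(\varepsilon)$. Apply the triangle inequality to

$$
\alpha(\mathcal KQ-P)=(\mathcal K\tilde Q-P)-(1-\alpha)(\mathcal KP-P).\qquad∎
$$

The next construction develops the variance-masking idea in Example 3 of HTZ. We add a dispersion parameter and an unknown location, and treat the location by the standard diffuse-prior argument from minimax estimation.

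Let $Z$ be a random vertex of $\{0,1\}^b$ with mean $z$, such that $\|Z-z\|^2/b$ is almost surely a constant $s>0$. For an independent copy $Z'$, the variable $V=\|Z-Z'\|^2/b$ has mean $2s$. Denote its variance by $w$. For $L\ge0$ and $m\in\mathbb R^a$, define, in the original coordinates,

$$
P_m=N(m,LI_a)\otimes\mathcal L(Z),\qquad Q_m=N(m,(L+s)I_a)\otimes\delta_z .
$$

Let $W\sim\chi_a^2/a$ be independent of $V$, and put $f(t)=1/(1+t)$.

**Lemma B.2 (Masked pairs).** For every $m$,

$$
\mathrm{ED}_F(Q_m,P_m)\le\mathbb E\frac{w+2s^2(W-1)^2}{(1+2LW)^3},\qquad
\mathrm{ED}_B(Q_m,P_m)\le w+2s^2.\tag{14}
$$

For every rounding rule,

$$
\sup_m\mathrm{ED}_F(\mathcal KQ_m,P_m)\ge\mathbb E\frac{2s^2W^2}{\{3/2+2(L+s)W\}^3}.\tag{15}
$$

*Proof.* Direct computation gives

$$
\mathrm{ED}_F(Q_m,P_m)=\mathbb E[f(2LW+V)-2f(2LW+sW+s)+f(2LW+2sW)].
$$

On $[2LW,\infty)$ we have $f''\le2(1+2LW)^{-3}$. Conditionally on $W$, replacing $V$ by its mean therefore costs at most $w(1+2LW)^{-3}$. What remains is a second difference with step $s(W-1)$. This proves the first bound in (14). The second follows in the same way from $\mathrm{ED}_B=\mathbb Ef(V)-2f(s)+f(0)$.

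For (15), both $\mathcal KQ_m$ and $P_m$ are supported on $\{h=0\}$. The term $n=0$ of (4) gives

$$
\mathrm{ED}_F(\mathcal KQ_m,P_m)\ge\int_0^\infty e^{-3t/2}\,\mathbb E_\xi\big|\phi_m(\xi)-e^{-L\|\xi\|^2/2}\big|^2dt .
$$

Here $\xi\sim N(0,2tI_a/a)$, and $\phi_m$ is the characteristic function of $\hat y-m$, where $\hat y$ is the continuous block of the rounded sample.

Give $m$ the prior $N(0,\lambda I_a)$. Conditionally on the input and output of the rule, $m$ is Gaussian with covariance $L_\lambda I_a$, where $L_\lambda=\{\lambda^{-1}+(L+s)^{-1}\}^{-1}$. Consequently $|\mathbb E_m\phi_m(\xi)|\le e^{-L_\lambda\|\xi\|^2/2}$. For large $\lambda$ we have $L_\lambda>L$. Applying Jensen's inequality in $m$ and letting $\lambda\to\infty$ bounds the supremum in (15) below by

$$
\int_0^\infty e^{-3t/2}\,\mathbb E_\xi\big(e^{-L\|\xi\|^2/2}-e^{-(L+s)\|\xi\|^2/2}\big)^2dt .
$$

This is the expected second difference of $t\mapsto(3/2+t)^{-1}$ at the points $2LW$, $(2L+s)W$, and $2(L+s)W$. Bounding the second derivative at the largest point gives (15). ∎

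We will often use *$j$ fair bits*: the first $j$ coordinates of $Z$ are independent Bernoulli$(1/2)$ variables, and the rest are zero. In this case,

$$
s=\frac j{4b},\qquad w=\frac{4s^2}j .
$$

### B.2 Proof of Theorem 3.2

All upper bounds follow from Theorem 3.1 and $\mathrm{ED}_F\le2$.

**(a)** Take $b$ fair bits and $L=0$. Since $\operatorname{Var}W=2/a$, (14) gives

$$
\mathrm{ED}_\Phi(Q_m,P_m)\le\frac1{4b}+\frac1{4a}+\frac\omega8\le\frac1\kappa .
$$

By the Cauchy–Schwarz inequality, the right side of (15) satisfies

$$
\mathbb E\frac{W^2}{(3+W)^3}\ge\frac{(\mathbb EW)^2}{\mathbb E(3+W)^3}\ge\frac1{96}.
$$

This bounds $\Lambda(\mathcal K)$, and Lemma B.1 bounds the modulus.

**(b)** Since $\kappa\le a/2$, the claim is trivial for $a\le6$. For $a\ge7$, take $b$ fair bits. Multiply the first bound in (14) and the bound (15) by $(2L)^3$, and let $L\to\infty$. Using $\mathbb EW^{-l}=a^l/\{(a-2)\cdots(a-2l)\}$, we obtain

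$$
\Lambda(\mathcal K)\ge\frac{\mathbb EW^{-1}}{(2/b)\mathbb EW^{-3}+\mathbb E[(W-1)^2W^{-3}]}
=\frac{(a-4)(a-6)}{a^2/\kappa+24}\ge\kappa\,\frac{(1-6/a)^2}{1+12/a}.
$$

Thus $\Lambda(\mathcal K)^{1/2}\ge\kappa^{1/2}(1-12/a)\ge\kappa^{1/2}-12/\sqrt{2a}\ge\kappa^{1/2}-4$.

**(c)** If $\kappa\to\infty$, then $a,b\to\infty$. Fix $p\in(0,1/2)$, and let $Z$ be uniform on the vertices with $bp_b=\lfloor bp\rfloor$ ones. Then $z=(p_b,\ldots,p_b)$ and $s=p_b(1-p_b)\to p(1-p)$. The hypergeometric variance formula gives $w=4s^2/(b-1)$. Take $L=0$ and $m=0$. By (14),

$$
\mathrm{ED}_F(Q_0,P_0)\le4s^2\Big(\frac1a+\frac1{b-1}\Big).\tag{16}
$$

The normalized squared distances concentrate at their means, so

$$
\mathrm{ED}_F(\mathcal RQ_0,P_0)=f(2s)-2f(3s)+f(4s)+o(1)\ge\frac{2s^2}{(1+4s)^3}+o(1).\tag{17}
$$

We next reduce the binary distance by adding components that $\mathrm{ED}_F$ barely detects. Let $u$ be the normalized version of $z$, and put $c=(1-2s/3)^{-1}\le6/5$. Write $\pi_{\bar u}$ for the product distribution on the vertices with normalized mean $\bar u$. The distribution $\pi_{cu}$ exists because $c(1-2p_b)\le1$. With $N_\lambda=N(0,\lambda I_a)$, define the probability measures

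$$
Q=\frac{Q_0+N_\lambda\otimes\{\mathcal L(Z)+(c-1)\pi_0\}}{1+c},\qquad
P=\frac{P_0+c\,N_\lambda\otimes\pi_{cu}}{1+c}.
$$

The added components are fixed by $\mathcal R$, and their $F$-norms vanish as $\lambda\to\infty$. Moreover, $(1+c)(Q^b-P^b)=\delta_z-\pi$ for $\pi=c\pi_{cu}-(c-1)\pi_0$. Letting $\lambda\to\infty$ at fixed dimensions gives

$$
\Lambda(\mathcal R)\ge\frac{\mathrm{ED}_F(\mathcal RQ_0,P_0)}{(1-\omega)\mathrm{ED}_F(Q_0,P_0)+\omega\|\delta_z-\pi\|_B^2}.\tag{18}
$$

Apply (6) to $\delta_z-\pi$. Its first two terms sum to at most $\frac{26}{27}c^2s^2$. For independent $U,U'\sim\pi_{\bar u}$, both $U\cdot U'$ and $U\cdot\bar u$ are bounded, with mean $\|\bar u\|^2$ and variance $O(1/b)$. Hence, for each $n\ge1$ and uniformly in $\bar u$,

$$
\|\mathbb EU^{\otimes n}-\bar u^{\otimes n}\|^2=\mathbb E(U\cdot U')^n-2\,\mathbb E(U\cdot\bar u)^n+\|\bar u\|^{2n}\to0 .
$$

The $n$th moment tensor of $\pi$ is therefore $c^{n+1}u^{\otimes n}+o(1)$, so each term of the series in (6) tends to zero. These terms are dominated by a constant times $(c^2/3)^n$. Thus

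$$
\|\delta_z-\pi\|_B^2\le\tfrac{26}{27}c^2s^2+o(1).
$$

By (16), the denominator in (18) is at most $2s^2\{c^2+o(1)\}/\kappa$. Together with (17), this gives

$$
\Lambda(\mathcal R)/\kappa\ge c^{-2}(1+4s)^{-3}-o(1).
$$

Take the lower limit along the sequence and then let $p\downarrow0$. ∎

### B.3 Lower Bounds in Theorems 4.1 and 4.2

Put $J_\gamma(L)=\mathbb E(1+2LW)^{-\gamma}$, and consider $j$ fair bits. For $i\le j$, the coordinate $u_i$ equals $1/(2\sqrt b)$ under $\mathcal TQ_0$. Under $P_0$ it is centered and independent of the continuous block. Keeping these $n=1$ terms in (4) gives

$$
\mathrm{ED}_F(\mathcal TQ_0,P_0)\ge\mathbb E\frac{2s}{\{3/2+2(L+s)W\}^2}
\ge\mathbb E\frac{8s}{(1+2LW)^2(3+W)^2}\ge\frac s2J_2(L).\tag{19}
$$

The last step uses the nonnegative correlation of two decreasing functions of $W$, followed by Jensen's inequality.

**Theorem 4.1(b).** Take $L=0$ and $j=\lceil b\sqrt{\kappa\varepsilon}\rceil$. The assumptions give $\kappa\le j\le b$ and $s\asymp\sqrt{\kappa\varepsilon}$. By (14),

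$$
\mathrm{ED}_\Phi(Q_0,P_0)\lesssim s^2(1/j+1/a+\omega)\lesssim\varepsilon .
$$

Now apply (19) and Lemma B.1.

**Theorem 4.1(c).** With $j$ fair bits, take $Q=\delta_{(0,z)}$ and $P=\mathcal L(0,Z)$. Then $\mathrm{ED}_\Phi(Q,P)=\mathrm{ED}_B(Q,P)\le6s^2$. For a deterministic rule, $\mathcal KQ$ is a point mass on $\mathcal Y$. The same $n=1$ terms give

$$
\mathrm{ED}_F(\mathcal KQ,P)\ge s\int_0^\infty2te^{-3t/2}dt=8s/9 .
$$

Choose $j=\lceil b\sqrt\varepsilon\rceil$, so that $s\asymp\max\{\sqrt\varepsilon,1/b\}$. Lemma B.1 yields $M_{\mathcal K}(\varepsilon)\gtrsim\varepsilon/s\asymp\min\{\sqrt\varepsilon,b\varepsilon\}$.

**Theorem 4.2.** We first show that

$$
\mathbb E[(W-1)^2(1+2LW)^{-3}]\lesssim J_3(L)/a.\tag{20}
$$

For $a\le12$, use $(W-1)^2\le1+W^2$ and the nonpositive correlation of $W^2$ with $(1+2LW)^{-3}$. For $a\ge13$, use

$$
(1+2LW)^{-3}\le(1+2L)^{-3}\max\{1,W^{-3}\}\le J_3(L)\max\{1,W^{-3}\}.
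$$

The Cauchy–Schwarz inequality then gives (20), since $\mathbb E(W-1)^4\lesssim a^{-2}$ and $\mathbb EW^{-6}\lesssim1$.

Next, for $L\ge1$ and $\gamma\in\{2,3\}$,

$$
J_\gamma(L)\asymp\begin{cases}
L^{-a/2},&a<2\gamma,\\
L^{-\gamma}\log(eL),&a=2\gamma,\\
L^{-\gamma},&a>2\gamma.
\end{cases}
$$

For $a\le6$, this follows by integrating the density of $W$, which is of order $t^{a/2-1}$ on $(0,1]$. For $a\ge7$, it follows uniformly in $a$ from $(1+2L)^{-\gamma}\le J_\gamma(L)\le(2L)^{-\gamma}\mathbb EW^{-\gamma}$. For $L\le1$, both $J_2$ and $J_3$ are of order one. Comparing the cases shows that $J_2(L)\asymp\psi_a(J_3(L))$ for every $L\ge0$.

Take $b$ fair bits, and choose $L$ with $J_3(L)=\min\{a,b\}\varepsilon$. This is possible because $J_3$ decreases continuously from one to zero. Inequalities (14) and (20) give $\mathrm{ED}_F(Q_0,P_0)\lesssim\varepsilon$. By (19) and Lemma B.1,

$$
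M_{\mathcal T}(\varepsilon)\gtrsim J_2(L)\asymp\psi_a(\min\{a,b\}\varepsilon).
$$

Finally, $M_{\mathcal T}\le2$, and $\psi_a(t)/t$ is bounded near zero exactly when $a\le3$. This proves the assertion about $\Lambda(\mathcal T)$. ∎
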